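\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Gaussian Models and Methods for Many Instruments]
{Gaussian Models and Methods for Many Instruments without Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a linear instrumental variables (IV) model with many instruments and unknown heteroscedastic, non-Gaussian errors can be converted into a Gaussian model with known covariance matrix, with no first-order loss of information. From $n$ observations we construct a randomized estimator $\hat\theta$ of the $r$ reduced-form parameters and a matrix $\hat V$ such that, given $\hat V$, the law of $\hat\theta$ is close in total variation to $\Nor(\theta,\hat V)$. The matrix $\hat V$ is asymptotically the covariance matrix of the usual estimator. Hence every test, confidence set and selection rule designed for the Gaussian model keeps its error probabilities. In particular, arbitrary instrument selection can be combined with inference that is robust to weak identification, with both steps using almost the whole sample.

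For bounded data with balanced leverage, the total variation error is exponentially small in $n/r$, and a conversion without loss is possible if and only if $r\log r=o(n)$. With $q$ moments, the error is of the order of the $q$-th Lyapunov ratio for every $q>2$, and this order is optimal. The construction has the same order of cost as least squares. It rests on a form of self-normalization with random multipliers that removes the effect of all higher moments at once.
\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of instrumental variables (IV) is exact in one model, in which the reduced-form estimates are jointly normal with a known covariance matrix. Examples are the conditional tests of Moreira (2003) and Andrews and Mikusheva (2016), and the power envelopes of Andrews, Moreira and Stock (2006). The same model underlies exact inference after Lasso (Lee, Sun, Sun and Taylor, 2016). With few instruments, the central limit theorem connects this model to data. With many instruments the connection breaks, and procedures have had to be justified one at a time.

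Belloni, Chen, Chernozhukov and Hansen (2012), henceforth BCCH, did this for Lasso, Post-Lasso and the sup-score test. They self-normalize the scores, so that the largest score obeys a Gaussian tail bound under unknown heteroscedasticity. They also found that the sup-score test has low power, and they asked how instrument selection should be combined with weak-instrument methods. In the Gaussian model there is a short answer: select the instruments using the part of the first stage that is independent of the scores. That argument needs joint normality with known covariance, which is much more than a tail bound.

In this paper we supply joint normality with known covariance. Suppose the data are $n$ vectors in $\RR^r$ with unknown mean $\theta$ and unknown covariance $\Sigma$. We reweight the observations at random and add a small amount of Gaussian noise. The result is an estimator $\hat\theta$ and an observed matrix $\hat V\approx\Sigma/n$ such that $\hat\theta$ is $\Nor(\theta,\hat V)$ up to a small error in \emph{total variation}. One theorem therefore covers all procedures. They need not be continuous, convex, sparse or stable, and identification may be arbitrarily weak.

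Our bounds are as follows. If the standardized observations have length at most $\zeta$, then giving up a fraction $15\tau$ of the information makes the error at most
$$
9n\exp\{-\tau^3n/(9\zeta^2)\}.
$$
In the usual case $\zeta^2\lesssim r$, both the loss and the error vanish when $r\log r=o(n)$. We prove that no method can do this for larger $r$. If the observations have $q$ moments, the error is of the order of the Lyapunov ratio, typically $r^{q/2}/n^{q/2-1}$, and we prove a matching lower bound. The accuracy of the ordinary central limit theorem stops improving at $q=3$, whereas ours improves with every additional moment. To our knowledge these conclusions are new even for $r=1$. We also obtain them for regression coefficients when the instruments are fixed and the errors are not identically distributed.

The results have limits. Our estimator is randomized, and the constants are too large to give useful guarantees in small samples. BCCH allow more instruments than observations. Our lower bound shows that the whole reduced form cannot in general be converted in that case, so there our results apply only to individual scores or to a list of instruments that has been shortened in advance.

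\textbf{Relationship to the literature.} Andrews and Stock (2007) justify the standard weak-instrument tests with $p$ instruments and non-Gaussian errors when $p^3/n\to0$. Larger $p$ has been reached for specially designed statistics, such as the jackknife quadratic form of Mikusheva and Sun (2022) and the statistic of Navjeevan (2023), which has a jackknife-linear first stage and allows $p\gg n$.

General normal approximations require much smaller dimension than ours. When $\zeta^2\lesssim r$, the bound of Bentkus (2003) for convex sets needs $r^{7/2}=o(n)$. The coupling of Zhai (2018), which gives a total variation bound after smoothing, needs $r^2\log^2n=o(n)$. Chernozhukov, Chetverikov and Kato (2017) allow $r\gg n$, but only for rectangles and related sets. These results all involve the unknown population covariance matrix.

The closest work in aim concerns reductions between statistical experiments. Grama and Nussbaum (2002) and Lou, Bresler and Pananjady (2024) map non-Gaussian models to Gaussian ones when the error distribution is known. Carter (2002) treats the multinomial model when $r^2\log^2r=o(n)$. Gossner and Schlag (2013) obtain exact distribution-free tests by rounding bounded outcomes at random to two values, which in general loses a fixed fraction of the information.

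Several of our ingredients are borrowed. Completing a sum by Gaussian noise to a fixed variance is a classical device in proofs of martingale limit theorems; see Bolthausen (1982). Random weights were used to improve the Berry--Esseen rate to order $1/n$ by Klartag and Sodin (2012) and Cs\"org\H{o} and Nasari (2015). A product with a Poisson number of factors is a standard unbiased estimator of an exponential (Beskos, Papaspiliopoulos, Roberts and Fearnhead, 2006). Zhou, Li and Zhang (2021) remove bias under weak moment conditions using expansions that are affine in each observation. Our new ingredient is the multiplier distribution of Section 2.2 and the exact identity it satisfies. That identity is related to the method of images for Brownian motion (Lerche, 1986).

\textbf{Notation.} We write $\En$ for the sample average and $\|\cdot\|$ for the Euclidean or operator norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Given a filtration, $\Ep_{i-1}$ denotes expectation conditional on the past of observation $i$. The $\Nor(0,t)$ density is $\varphi_t$, and the standard normal distribution function is $\Phi$. The total variation distance between the laws of two random elements is $\TV$. Constants $C$ and $C_q$ may change from line to line.

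\section{Gaussian Models and Methods for Instrumental Variables}

This section describes the problem and the construction. Formal results follow in Sections 3 and 4, and the proofs are in the appendices.

\subsection{The IV Model and the Problem}
Consider the model
$$
y_i=d_i'\alpha_0+\epsilon_i,\qquad \Ep[\epsilon_i|x_i]=0,
$$
with instruments $f_i=f(x_i)\in\RR^p$. Let $Y_i=(y_i,d_i')'$ have dimension $k$, and let $r=kp$. Under random sampling, put
$$
Z_i=Y_i\otimes f_i,\qquad \theta=\Ep[Z_i],\qquad \Sigma=\mathrm{Var}(Z_i).
$$
We assume that $\Sigma$ is nonsingular. The form of heteroscedasticity is unrestricted, and the first stage need not be linear. The model implies
\begin{equation}\label{restr}
R_{\alpha_0}\theta=0,\qquad\text{where } R_\alpha=(1,-\alpha')\otimes I_p .
\end{equation}

In the \emph{Gaussian model} one observes a draw from $\Nor(\theta,V)$ and knows $V$. We measure how well a statistic $(\hat\theta,\hat V)$, with $\hat V\succeq0$, imitates this model by
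\begin{equation}\label{Delta}
\Delta=\TV\big((\hat\theta,\hat V),\ (\theta+\hat V^{1/2}\xi^*,\hat V)\big),
\end{equation}
where $\xi^*\sim\Nor(0,I_r)$ is independent of everything else. The problem is to make $\Delta$ small while keeping $\hat V$ close to $\Sigma/n$.

The sample mean and the sample covariance matrix do not solve this problem. Even for Gaussian data, Hotelling's statistic exceeds its nominal $\chi^2_r$ law by about $r^2/n$. The usual pair therefore has $\Delta\to1$ when $n^{2/3}\ll r\ll n$.

\subsection{Self-Normalization by Completion}
Fix $\tau\in(0,1/20]$ and put $a=1/(1-\tau)$. Our multipliers are pairs $(u,w)$, where $u$ has the generalized inverse Gaussian density
\begin{equation}\label{mult}
g(u)=a^2u^{-2}\varphi_u(a-\tau u),\quad u>0,\qquad\text{and}\qquad w=a-\tau u .
\end{equation}
Given vectors $X_1,\dots,X_n$, a matrix $V\succeq0$ and a number $m>0$, draw i.i.d.\ multipliers $(u_i,w_i)$, a Poisson variable $N$ with mean $m$, and $\xi\sim\Nor(0,I_r)$. These are independent of each other and of the data. Put
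$$
M_j=\sum_{i\le j}w_iX_i,\qquad B_j=V-\sum_{i\le j}u_iX_iX_i' .
$$
The \emph{completed sum} is
\begin{equation}\label{S}
S=M_N+B_N^{1/2}\xi\quad\text{if $N\le n$ and $B_N\succeq0$},\qquad S=0\quad\text{otherwise}.
\end{equation}
Ordinary self-normalization divides a sum by its observed scale. The completed sum instead adds the noise needed to bring the observed scale up to $V$.

A formal calculation explains the choice of multipliers. Given everything but $\xi$, the moment generating function of $S$ at $t$ is
$$
e^{t'Vt/2}\prod_{i\le N}\exp\{w_i\,t'X_i-u_i(t'X_i)^2/2\}.
$$
With $u=w=1$, each factor has the form $e^{x-x^2/2}=1+x-x^3/3+\cdots$. The cubic term carries the skewness of the data. It is the source of the condition $\log p=o(n^{1/3})$ that BCCH inherit from Jing, Shao and Wang (2003). With the multipliers (\ref{mult}), all nonlinear terms vanish:
\begin{equation}\label{key}
\Ep\exp(wx-ux^2/2)=1+x\qquad\text{for all }x\ge-\tau .
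\end{equation}
If the $X_i$ are independent with mean $\mu$, the product $\prod_{i\le N}(1+t'X_i)$ has expectation $e^{mt'\mu}$. This suggests that $S$ is $\Nor(m\mu,V)$, whatever the law of the data. The cost is small, because $\Ep u=a$ is close to one.

This calculation is only motivation. The proof uses an exact identity between densities, given in Lemma \ref{L:mult}(2).

\subsection{The Completed Estimator}
We use a small pilot sample to center the data and to choose $V$. Let $n_0=\lceil\tau n\rceil$ and $n_1=n-n_0$. Let $\bar Z$ and $\tilde\Sigma$ be the mean and the covariance matrix, with divisor $n_0$, of $Z_1,\dots,Z_{n_0}$. Form the completed sum $S$ of the $n_1$ vectors $X_i=Z_{n_0+i}-\bar Z$, with
\begin{equation}\label{tuning}
V=\frac{n_1\tilde\Sigma}{1-9\tau},\qquad m=(1-\tau)n_1 .
\end{equation}
The \emph{completed estimator} and its covariance matrix are
\begin{equation}\label{est}
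\hat\theta=\bar Z+S/m,\qquad \hat V=V/m^2 .
\end{equation}
The only tuning parameter is $\tau$.

\section{Results on the Completed Estimator under Non-Gaussian Errors}

\subsection{Regularity Conditions}
We allow some dependence, which will be needed for fixed instruments.

\textbf{Condition CM} (\textbf{Common Mean}). \textit{The vectors $Z_1,\dots,Z_n$ in $\RR^r$ are adapted to a filtration. For a nonrandom vector $\theta$ and a nonrandom positive definite matrix $\Sigma$, the standardized vectors $z_i=\Sigma^{-1/2}(Z_i-\theta)$ satisfy}
$$
\Ep_{i-1}[z_i]=0,\qquad (1-\tau)I\preceq\Ep_{i-1}[z_iz_i']\preceq(1+\tau)I .
$$

Every i.i.d.\ sample with a nonsingular covariance matrix satisfies Condition CM. We measure tails either by a bound $\zeta\ge1$ on $\|z_i\|$ or by the Lyapunov ratio
$$
L_q=n^{-q/2}\sum_{i=1}^n\Ep\|z_i\|^q,\qquad q>2 .
$$

\begin{remark}[Size of $\zeta$ and $L_q$]
In the IV model, suppose that $\|f_i\|^2\lesssim p$ and that the eigenvalues of $\Sigma$ are bounded away from zero. The first requirement holds for bounded instruments, normalized B-splines, and normalized dummies for groups of comparable size. Then $\zeta^2\lesssim r$ if $Y_i$ is bounded. If $Y_i$ has $q$ bounded moments, then $L_q\lesssim r^{q/2}/n^{q/2-1}$, which tends to zero when $r=o(n^{1-2/q})$.
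\end{remark}

\subsection{Accuracy of the Gaussian Model}
The first theorem is a general inequality for completed sums. Define the increasing function
$$
\omega(x)=2(1+x)\exp\{-\tau^2/(2x)\}\quad\text{for }x>0,\qquad\omega(0)=0 .
$$

\begin{theorem}[Gaussian Law of a Completed Sum]\label{T:sum}
Let $X_1,\dots,X_n$ be integrable random vectors with $\Ep[X_i|X_1,\dots,X_{i-1}]=\mu$. Let $\mu$ and $V$ be nonrandom, with $V$ positive definite. Then the completed sum (\ref{S}) satisfies
\begin{align*}
\TV\big(S,\Nor(m\mu,V)\big)\le{}&\Pr\Big(\sum_{i=1}^nu_iX_iX_i'\not\preceq(1-\tau)V\Big)+\sum_{i=1}^n\Ep\,\omega\big(X_i'V^{-1}X_i/\tau\big)\\
&+\big(1+\sqrt{\mu'V^{-1}\mu/\tau}\big)\,\Pr(N>n).
\end{align*}
If $\mu=0$, one may replace $N$ by $n$ and omit the last term.
\end{theorem}

The usual Lindeberg argument has a cubic remainder for each observation. Here the remainder is $\omega$, which vanishes at zero faster than every power. This leads to our main result.

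\begin{theorem}[Conversion to the Gaussian Model]\label{T:main}
Suppose that Condition CM holds and $n\ge1/\tau$. Define $\delta$ in either of the following ways.
\begin{itemize}
\item[(a)] If $\|z_i\|\le\zeta$ almost surely for all $i$, let $\delta=9n\exp\{-\tau^3n/(9\zeta^2)\}$.
\item[(b)] For any $q>2$, let $\delta=C_q\tau^{-2q}L_q$, where $C_q$ depends only on $q$.
\end{itemize}
Then the completed estimator (\ref{est}) satisfies $\Delta\le\delta$. Moreover, with probability at least $1-\delta$,
\begin{equation}\label{sandwich}
\frac{\Sigma}{n}\preceq\hat V\preceq\frac{1}{1-15\tau}\,\frac{\Sigma}{n}.
\end{equation}
\end{theorem}

The estimator does not use $\zeta$ or $q$, so all these bounds hold at once. If $\zeta^2\log n=o(n)$, the choice $\tau=(18\zeta^2\log n/n)^{1/3}$ gives $\Delta\le9/n$ and a vanishing loss of information. If $L_q\to0$, letting $\tau\to0$ slowly makes both the error and the loss vanish.

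\subsection{Sharpness}
The next theorem applies to every randomized statistic $(\hat\theta,\hat V)$ computed from $n$ i.i.d.\ observations.

\begin{theorem}[Optimal Accuracy and Optimal Dimension]\label{T:lower}
(1) Let $q>2$, $K\ge1$ and $r^{q/2}n^{1-q/2}\le\ell\le1/24$. There are two laws on $\RR^r$ with $L_q\le C_{q,K}\,\ell$ that have the following property. Any statistic satisfying $\Pr(\hat V\preceq K\Sigma/n)\ge1/2$ under both laws has $\Delta\ge\ell/2$ under one of them.

(2) Let $r=r_n$, and let $\mathcal P_r$ be the set of laws on $\RR^r$ with nonsingular covariance matrix and $\|z_i\|^2\le16r$. There exist statistics and numbers $\eta_n\to0$ with
$$
\sup_{\mathcal P_r}\Big\{\Delta+\Pr\big(\hat V\not\preceq(1+\eta_n)\Sigma/n\big)\Big\}\to0
$$
if and only if $r\log r=o(n)$.
\end{theorem}

By part (1), the order $L_q$ in Theorem \ref{T:main}(b) cannot be improved, even if any fixed multiple of the variance is allowed. The laws that prove necessity in part (2) arise in a familiar design: the instruments are dummies for randomly assigned judges, and the treatment is binary.

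\section{Main Results on IV Estimation and Inference}

\subsection{The Reduced Form with Fixed Instruments}
Under random sampling, Theorem \ref{T:main} applies directly to $Z_i=Y_i\otimes f_i$. We now treat fixed instruments and errors that are not identically distributed, as allowed by BCCH. Here we assume a linear reduced form. Let $Q=\En[f_if_i']$, and let $h_i=f_i'Q^{-1}f_i/n$ be the leverages.

\textbf{Condition FD} (\textbf{Fixed Design}). \textit{The $f_i$ are nonrandom, $Q$ is nonsingular, and $Y_i=\Pi'f_i+v_i$. The errors $v_i$ are independent with mean zero, and $\Omega_i=\Ep[v_iv_i']$ satisfies $K^{-1}I\preceq\Omega_i\preceq KI$. Either (a) $\|v_i\|\le K$ for all $i$, or (b) $\Ep\|v_i\|^q\le K$ for all $i$ and some $q>2$.}

In this setting we take $\theta=\vect\Pi$, which again satisfies (\ref{restr}). The covariance matrix of the least squares estimator is
$$
V_{LS}=n^{-1}(I\otimes Q^{-1})\,\En[\Omega_i\otimes f_if_i']\,(I\otimes Q^{-1}).
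$$
The observations no longer have a common mean. Algorithm A.2 restores one by visiting them in random order and rescaling each by the Gram matrix of those not yet used.

\begin{theorem}[Conversion of a Heteroscedastic Regression]\label{T:fixed}
Suppose that Condition FD holds and $n\ge2/\tau$. Let
$$
\delta=Cn\exp\{-1/(C\max_ih_i)\}\ \text{ in case (a)},\qquad
\delta=C\sum_{i=1}^nh_i^{q/2}\ \text{ in case (b)},
$$
where $C$ depends only on $\tau$, $K$, $k$ and $q$. Then the output of Algorithm A.2 satisfies $\Delta\le\delta$. With probability at least $1-\delta$, it also satisfies $V_{LS}\preceq\hat V\preceq V_{LS}/(1-18\tau)$.
\end{theorem}

\begin{remark}[Lasso and Post-Lasso]
For given penalty loadings, Lasso and Post-Lasso depend on the outcomes only through the least squares coefficients. If $\hat\theta$ is substituted for these, their joint law is within $\delta$ of the law they have in the Gaussian model. This covers the selected support, and so it covers post-selection confidence intervals as well.
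\end{remark}

\subsection{Inference after Selection When Instruments May Be Weak}
For a hypothesized value $\alpha$, put
$$
S_\alpha=R_\alpha\hat\theta,\qquad W_\alpha=R_\alpha\hat VR_\alpha',\qquad
T_\alpha=\hat\theta-\hat VR_\alpha'W_\alpha^{+}S_\alpha ,
$$
where $+$ denotes the Moore--Penrose inverse. Let $\Lambda(S_\alpha,T_\alpha,\hat V)$ be any real statistic. Following Moreira (2003), let $c_\gamma(T_\alpha,\hat V)$ be the $(1-\gamma)$-quantile of $\Lambda(W_\alpha^{1/2}\xi_p,T_\alpha,\hat V)$ over $\xi_p\sim\Nor(0,I_p)$.

\begin{corollary}[Validity of All Gaussian Procedures]\label{C:IV}
In the IV model, let $(\hat\theta,\hat V)$ and $\delta$ be as in Theorem \ref{T:main} or Theorem \ref{T:fixed}.

(1) Let $\phi$ be any measurable function with values in $[0,1]$, and let $\beta_\phi(\theta,V)=\Ep\,\phi(\theta+V^{1/2}\xi^*,V)$ be its mean in the Gaussian model. Then $|\Ep\,\phi(\hat\theta,\hat V)-\Ep\,\beta_\phi(\theta,\hat V)|\le\delta$.

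(2) For every measurable $\Lambda$, and whatever the strength of the instruments,
$$
\Pr\big(\Lambda(S_{\alpha_0},T_{\alpha_0},\hat V)>c_\gamma(T_{\alpha_0},\hat V)\big)\le\gamma+\delta .
$$
\end{corollary}

Part (1) holds under the null and under every alternative. It therefore transfers power, coverage and bounded risk as well as size.

To illustrate part (2), let $b=b(T_\alpha,\hat V)\in\RR^p$ be any estimate of the coefficients of the optimal instrument, obtained by Lasso, Post-Lasso or any other method. Reject when
$$
|b'S_\alpha|>\Phi^{-1}(1-\gamma/2)\,(b'W_\alpha b)^{1/2}.
$$
This test has size at most $\gamma+\delta$. It needs no sparsity, no consistency of $b$, and no model for the heteroscedasticity. Unlike in a split-sample test, the first stage and the score each carry a fraction $1-O(\tau)$ of the information in the whole sample.

\begin{remark}[More Instruments than Observations]
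Under random sampling, two uses remain when $p\gg n$. First, Theorem \ref{T:main} can be applied conditionally on a separate subsample that is used to shorten the list of instruments. Second, it can be applied to each score $f_{il}(y_i-d_i'\alpha)$ separately, giving pairs $(\hat\theta_l,\hat V_l)$ for $l\le p$. Suppose that the standardized scores are bounded by $\zeta$. By the union bound, the test that rejects when some $|\hat\theta_l|$ exceeds $\Phi^{-1}(1-\gamma/(2p))\hat V_l^{1/2}$ has size at most
$$
\gamma+9np\exp\{-\tau^3n/(9\zeta^2)\}.
$$
Thus, for bounded scores, this version of the sup-score test is valid when $\log p=o(n)$.
\end{remark}

\appendix

\section{Implementation Algorithms}

\begin{algorithm}[Completed Estimator]
(1) Compute $\bar Z$ and $\tilde\Sigma$ from the first $n_0=\lceil\tau n\rceil$ observations, and set $V$ and $m$ by (\ref{tuning}). (2) Draw each $u_i$ by proposing $u=a^2/\chi^2_3$ and accepting with probability $e^{-\tau^2u/2}$. Set $w_i=a-\tau u_i$. (3) Draw $N$ and $\xi$, and compute the completed sum (\ref{S}) of the remaining observations, centered at $\bar Z$. (4) Report (\ref{est}).
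\end{algorithm}

\begin{algorithm}[Fixed Instruments]
(1) Draw a uniformly random ordering $i_1,\dots,i_n$ of the observations. (2) Let $\tilde\Pi$ be the least squares estimator from the first $n_0=\lceil\tau n\rceil$ of them. (3) For $n_0<j\le n-n_0$, let $Q_j$ be the average of $f_if_i'$ over $I_j=\{i_j,\dots,i_n\}$, and put
$$
Z_j=\vect\tilde\Pi+(Y_{i_j}-\tilde\Pi'f_{i_j})\otimes Q_j^{-1}f_{i_j}.
$$
Use Moore--Penrose inverses where needed. (4) Apply Algorithm A.1 to these $n-2n_0$ vectors.
\end{algorithm}

For $r\le n$, both algorithms take $O(nr^2)$ arithmetic operations, using rank-one updates for $Q_j^{-1}$.

\section{Tools}

\begin{lemma}[Properties of the Multipliers]\label{L:mult}
(1) The function $g$ is a probability density, and (\ref{key}) holds. Moreover, $\Ep u=a$, and $\Ep e^{su}\le1+a^2s$ for $0\le s\le\tau^2/2$. In particular, $\Ep u^{q/2}\le C_q\tau^{-q}$.

(2) For every $U>0$ and every $z\ge a-\tau U$,
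\begin{equation}\label{exact}
\Ep\big[1\{u<U\}\,\varphi_{U-u}(z-w)\big]=(1+z/U)\,\varphi_U(z).
\end{equation}
\end{lemma}

\begin{proof}
Step 1. For $b,y>0$ we have
\begin{gather*}
\int_0^\infty\varphi_t(b)e^{-y^2t/2}\,dt=\frac{e^{-by}}{y},\qquad
\int_0^\infty\frac bt\,\varphi_t(b)e^{-y^2t/2}\,dt=e^{-by},\\
\int_0^\infty\frac{b^3}{t^2}\,\varphi_t(b)e^{-y^2t/2}\,dt=(1+by)e^{-by}.
\end{gather*}
The first integral is the resolvent of Brownian motion and is also valid at $b=0$. The other two follow by differentiating in $b$, and they extend to $y=0$ by monotone convergence.

Write the Laplace transform as $\mathcal LF(y)=\int_0^\infty F(t)e^{-(y^2-\tau^2)t/2}dt$. Since $\varphi_t(b-\tau t)=e^{b\tau}\varphi_t(b)e^{-\tau^2t/2}$ and $1/a=1-\tau$, the third integral gives
\begin{equation}\label{Lg}
\mathcal Lg(y)=e^{a(\tau-y)}(1-\tau+y),\qquad y\ge0 .
\end{equation}
Taking $y=\tau$ shows that $g$ is a density. For $y=\tau+x$ we have $wx-ux^2/2=ax-(y^2-\tau^2)u/2$, so (\ref{Lg}) gives (\ref{key}). Taking $y=0$ and using $a=1+a\tau$, we obtain
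$$
\Ep e^{\tau^2u/2}=\frac{e^{a\tau}}{1+a\tau}\le1+\frac{a^2\tau^2}{2},
$$
because $e^x\le(1+x)(1+x^2/2)$ on $[0,1]$. Convexity in $s$ gives the bound on $\Ep e^{su}$, and the moment bound follows. Differentiating (\ref{key}) at zero gives $\Ep w=1$, so $\Ep u=(a-1)/\tau=a$.

Step 2. Fix $b\ge a$, put $z=b-\tau U$, and regard both sides of (\ref{exact}) as functions of $U$. Since $z-w=b-a-\tau(U-u)$, the left side is the convolution of $g$ with $t\mapsto\varphi_t(b-a-\tau t)$. By (\ref{Lg}) and the first integral, its transform is
$$
e^{a(\tau-y)}(1-\tau+y)\cdot\frac{e^{(b-a)(\tau-y)}}{y}=e^{b(\tau-y)}\Big(\frac{1-\tau}{y}+1\Big).
$$
The right side equals $(1-\tau+b/U)\varphi_U(b-\tau U)$. By the first two integrals, it has the same transform. Both sides are continuous in $U>0$, so they are equal. Every pair $(U,z)$ in the statement arises from some $b\ge a$.
\end{proof}

For a measurable $\psi:\RR^r\to[0,1]$ and $B\succeq0$, put $\Gamma(M,B)=\Ep\,\psi(M+B^{1/2}\xi)$. If $B$ is positive definite, $\Gamma$ is smooth in $M$, and its gradient satisfies
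\begin{equation}\label{grad}
|X'\nabla\Gamma(M,B)|=\big|\Ep[\psi(M+B^{1/2}\xi)\,X'B^{-1/2}\xi]\big|\le(X'B^{-1}X)^{1/2}.
\end{equation}

\begin{lemma}[One Observation Acts Linearly]\label{L:step}
For fixed vectors $M$ and $X$ and a fixed positive definite $B$,
$$
\Ep\big[1\{B-uXX'\succ0\}\,\Gamma(M+wX,B-uXX')\big]\ge\Gamma(M,B)+X'\nabla\Gamma(M,B)-\omega(X'B^{-1}X).
$$
\end{lemma}

\begin{proof}
The case $X=0$ is trivial. Otherwise put $x=X'B^{-1}X$ and $U=1/x$. Then $B-UXX'\succeq0$, and $B-uXX'\succ0$ if and only if $u<U$. Define $\bar\psi(z)=\Gamma(M+zX,B-UXX')\in[0,1]$. Splitting the Gaussian vector into two independent parts shows that, for real $s$ and $t<U$,
$$
\Gamma(M+sX,B-tXX')=\int\bar\psi(z)\,\varphi_{U-t}(z-s)\,dz .
$$
Taking $(s,t)=(w,u)$, we see that the left side of the lemma is the integral of $\bar\psi$ against the left side of (\ref{exact}). Taking $t=0$ and differentiating at $s=0$, we see that
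$$
\Gamma(M,B)+X'\nabla\Gamma(M,B)=\int\bar\psi(z)(1+z/U)\varphi_U(z)\,dz .
$$
The two sides of (\ref{exact}) agree for $z\ge z_0=a-\tau U$, and the left side is nonnegative everywhere. The shortfall is therefore at most $\int_{z<z_0}(1+z/U)_+\varphi_U(z)\,dz$.

For $z<z_0$ we have $1+z/U\le a(1+x)$. Also
$$
\int_{z<z_0}\varphi_U(z)\,dz\le\int e^{\tau(z_0-z)}\varphi_U(z)\,dz=e^{a\tau-\tau^2U/2}.
$$
Since $ae^{a\tau}\le2$, the shortfall is at most $\omega(x)$.
\end{proof}

We use two published matrix inequalities. The first follows from Tropp (2011, Lemma 2.1) and Markov's inequality. If symmetric $r\times r$ matrices $H_i$ are adapted, $G_i$ are predictable, and $\Ep_{i-1}e^{H_i}\preceq I+G_i$, then
\begin{equation}\label{tropp}
\Pr\Big(\lambda_{\max}\Big(\sum_i(H_i-G_i)\Big)\ge x\Big)\le re^{-x}.
\end{equation}
The second is the Burkholder--Rosenthal inequality of Junge and Xu (2003). For symmetric matrix martingale differences $D_i$ and $s\ge1$,
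\begin{equation}\label{jx}
\Ep\tr\Big|\sum_iD_i\Big|^{2s}\le C_s\Big\{\sum_i\Ep\tr|D_i|^{2s}+\Ep\tr\Big(\sum_i\Ep_{i-1}D_i^2\Big)^s\Big\},
\end{equation}
where $C_s$ depends only on $s$.

\begin{lemma}[Deviations of Matrix Sums]\label{L:matrix}
Let $A_i\succeq0$ be adapted $r\times r$ matrices with $\sum_i\Ep_{i-1}A_i\preceq I$. Let $J=\|\sum_i(A_i-\Ep_{i-1}A_i)\|$ and $0<t\le1$.

(1) If $\|A_i\|\le\rho$ for all $i$, then $\Pr(J>t)\le2r\exp\{-t^2/(4\rho)\}$.

(2) For $s\ge1$, $\Pr(J>t)\le C_st^{-2s}\sum_i\Ep(\tr A_i)^s$.
\end{lemma}

\begin{proof}
(1) Take $\lambda=t/(2\rho)$. Then $e^{\pm\lambda A_i}\preceq I\pm\lambda A_i+\lambda^2\rho A_i$. Apply (\ref{tropp}) to $H_i=\pm\lambda A_i$ with $x=\lambda t-\lambda^2\rho=t^2/(4\rho)$.

(2) Put $L=\sum_i\Ep(\tr A_i)^s$, $A_i^\circ=A_i1\{\tr A_i\le1\}$ and $\nu_i=\tr A_i^\circ$. The centered sum of the matrices $A_i-A_i^\circ$ has expected norm at most $2L$.

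Let $D_i=A_i^\circ-\Ep_{i-1}A_i^\circ$. Then $\sum_i\Ep\tr|D_i|^{2s}\le4^sL$. Also $W:=\sum_i\Ep_{i-1}D_i^2\preceq\sum_i\Ep_{i-1}[\nu_iA_i^\circ]$. For a unit vector $e$, we have $\sum_ie'\Ep_{i-1}[A_i^\circ]e\le1$, so Jensen's inequality gives
$$
(e'We)^s\le\sum_ie'\,\Ep_{i-1}[\nu_i^sA_i^\circ]\,e .
$$
By continuity this holds almost surely for all $e$ at once. Summing over an eigenbasis of $W$ gives $\Ep\tr W^s\le\sum_i\Ep\nu_i^{s+1}\le L$. Now use (\ref{jx}), and apply Markov's inequality at level $t/2$ to each of the two sums.
\end{proof}

\section{Proof of Theorem \ref{T:sum}}

Fix a measurable $\psi:\RR^r\to[0,1]$. It suffices to bound $\Gamma(m\mu,V)-\Ep\psi(S)$ from above, since the supremum of this difference over $\psi$ is the total variation distance.

Step 1. The events $\mathcal A_j=\{B_j\succeq\tau V\}$ decrease in $j$, and $\mathcal A_0$ is certain. For $0\le t\le m$ put
$$
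F_j(t)=\Ep\big[1_{\mathcal A_j}\,\Gamma(M_j+(m-t)\mu,B_j)\big].
$$
By (\ref{grad}), we may differentiate under the expectation:
$$
\dot F_j(t)=-\Ep\big[1_{\mathcal A_j}\,\mu'\nabla\Gamma(M_j+(m-t)\mu,B_j)\big],\qquad
|\dot F_j|\le\beta:=\sqrt{\mu'V^{-1}\mu/\tau}.
$$
Since $0\le\Gamma\le1$, we have for $j<n$ that
$$
F_{j+1}(t)\ge\Ep\big[1_{\mathcal A_j}1\{B_{j+1}\succ0\}\,\Gamma(M_{j+1}+(m-t)\mu,B_{j+1})\big]-\Pr(\mathcal A_j\setminus\mathcal A_{j+1}).
$$
Apply Lemma \ref{L:step} conditionally on $X_1,\dots,X_{j+1}$ and $u_1,\dots,u_j$. On $\mathcal A_j$ we have $B_j^{-1}\preceq V^{-1}/\tau$. The gradient term is linear in $X_{j+1}$, with a bounded coefficient that depends only on the past, so $X_{j+1}$ may be replaced there by $\mu$. We obtain
\begin{equation}\label{rec}
F_{j+1}-F_j+\dot F_j\ge-\eta_j,\qquad
\eta_j=\Ep\,\omega(X_{j+1}'V^{-1}X_{j+1}/\tau)+\Pr(\mathcal A_j\setminus\mathcal A_{j+1}).
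\end{equation}

Step 2. Let $\varpi_j(t)=e^{-t}t^j/j!$ and $F(t)=\sum_{j=0}^n\varpi_j(t)F_j(t)$. Then $F(0)=\Gamma(m\mu,V)$ and $F(m)\le\Ep\psi(S)$. Since $\dot\varpi_j=\varpi_{j-1}-\varpi_j$, with $\varpi_{-1}=0$,
$$
\dot F=\sum_{j<n}\varpi_j(F_{j+1}-F_j+\dot F_j)+\varpi_n(\dot F_n-F_n)
\ge-\sum_{j<n}\varpi_j\eta_j-(1+\beta)\varpi_n .
$$
Integrate over $[0,m]$ and use $\int_0^m\varpi_j(t)\,dt=\Pr(N>j)$. This gives
$$
\Gamma(m\mu,V)-\Ep\psi(S)\le\sum_{j<n}\eta_j+(1+\beta)\Pr(N>n).
$$
The probabilities in the $\eta_j$ sum to $\Pr(\mathcal A_n^c)$, which proves the bound. If $\mu=0$ and $N$ is replaced by $n$, then $\dot F_j=0$ and we simply sum (\ref{rec}) over $j$. \qed

\section{Proof of Theorem \ref{T:main}}

The bound in Theorem \ref{T:sum} and the event (\ref{sandwich}) are unchanged by standardizing the data. We therefore compute them with $\theta=0$ and $\Sigma=I$. Note that $n_1\ge(1-2\tau)n\ge0.9n$.

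Step 1. Let $\tilde z_i=(1,z_i')'$, and let $\mathcal E$ be the event
$$
\Big\|\frac1{n_0}\sum_{i\le n_0}\big(\tilde z_i\tilde z_i'-\Ep_{i-1}[\tilde z_i\tilde z_i']\big)\Big\|\le\tau .
$$
Reading off the blocks of this matrix, we have on $\mathcal E$ that
$$
\|\bar Z\|\le\tau,\qquad(1-3\tau)I\preceq\tilde\Sigma\preceq(1+2\tau)I .
$$
Hence $V\succeq n_1I$ and $\hat V\succeq I/n$. Also
$$
\hat V\preceq\frac{1+2\tau}{(1-9\tau)(1-\tau)^2(1-2\tau)}\,\frac In\preceq\frac1{1-15\tau}\,\frac In .
$$
Thus (\ref{sandwich}) holds on $\mathcal E$.

Step 2. Condition on a pilot sample in $\mathcal E$. The $X_i$ have conditional mean $\mu=\theta-\bar Z$, and $\Ep_{i-1}[X_iX_i']\preceq(1+2\tau)I$. Put $\tilde X_i=V^{-1/2}X_i$. Since $(1-9\tau)(1+2\tau)\le1-7\tau\le(1-\tau)^2(1-2\tau)(1-3\tau)$, we have
\begin{equation}\label{budget}
a^2\sum_{i\le n_1}\Ep_{i-1}[\tilde X_i\tilde X_i']\preceq(1-2\tau)I,\qquad
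\|\tilde X_i\|^2\le\frac{(\|z_{n_0+i}\|+\tau)^2}{0.9n}.
\end{equation}
Moreover $\mu'V^{-1}\mu\le\tau$, and Chernoff's bound gives $\Pr(N>n_1)\le e^{-\tau^2n_1/2}$.

If $S$ were exactly $\Nor(m\mu,V)$, then $\hat\theta$ would be exactly $\Nor(\theta,\hat V)$. The matrix $\hat V$ is a function of the pilot sample. Applying Theorem \ref{T:sum} conditionally therefore gives
\begin{equation}\label{four}
\Delta\le\Pr(\mathcal E^c)+\Pr(\mathcal E\cap\mathcal B)+\sum_{i\le n_1}\Ep\big[1_{\mathcal E}\,\omega(\|\tilde X_i\|^2/\tau)\big]+2e^{-0.45\tau^2n},
\end{equation}
where $\mathcal B=\{\sum_iu_i\tilde X_i\tilde X_i'\not\preceq(1-\tau)I\}$. It remains to bound the right side by $\delta$. To bound $\Pr(\mathcal E^c)$, we apply Lemma \ref{L:matrix} with $A_i=\tilde z_i\tilde z_i'/\{(1+\tau)n_0\}$ and $t=\tau/(1+\tau)$.

Step 3. Consider case (a), and put $\varrho=\exp\{-\tau^3n/(9\zeta^2)\}$. We may assume $\zeta^2\le\tau^3n$, since otherwise $\delta>1$. Then $r\le\zeta^2/(1-\tau)\le n$. Lemma \ref{L:matrix}(1), with $\rho=2\zeta^2/\{(1+\tau)\tau n\}$, gives $\Pr(\mathcal E^c)\le2(r+1)\varrho$.

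On $\mathcal E$, (\ref{budget}) gives $\|\tilde X_i\|^2\le h:=1.25\zeta^2/n\le\tau$. Let $\lambda=\tau^2/(2h)$. The matrix $\tilde X_i\tilde X_i'$ has rank at most one, so Lemma \ref{L:mult}(1) yields
$$
\Ep_{i-1}\exp(\lambda u_i\tilde X_i\tilde X_i')\preceq I+\lambda a^2\,\Ep_{i-1}[\tilde X_i\tilde X_i'].
$$
By (\ref{tropp}) and (\ref{budget}), $\Pr(\mathcal E\cap\mathcal B)\le re^{-\lambda\tau}\le r\varrho$. Next, $\omega(h/\tau)\le4e^{-\tau^3/(2h)}\le4\varrho$. The last term of (\ref{four}) is at most $2\varrho$. The total is at most $(3r+4n+4)\varrho\le9n\varrho$.

Step 4. Consider case (b). Since $\Ep\|z_i\|^2\ge1-\tau$, we have $n^{1-q/2}\le C_qL_q$. By (\ref{budget}), it follows that $\sum_i\Ep[1_{\mathcal E}\|\tilde X_i\|^q]\le C_qL_q$.

Lemma \ref{L:matrix}(2) with $s=q/2$ gives $\Pr(\mathcal E^c)\le C_q\tau^{-3q/2}L_q$. Apply it again with $A_i=1_{\mathcal E}u_i\tilde X_i\tilde X_i'$ and $t=\tau$. By (\ref{budget}) and Lemma \ref{L:mult}(1),
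$$
\Pr(\mathcal E\cap\mathcal B)\le C_q\tau^{-q}\,\Ep[u^{q/2}]\,L_q\le C_q\tau^{-2q}L_q .
$$
Since $\omega(x)\le C_q(x/\tau^2)^{q/2}$ for all $x\ge0$, the third term of (\ref{four}) is at most $C_q\tau^{-3q/2}L_q$. The last term is at most $C_q(\tau^2n)^{1-q/2}\le C_q\tau^{-q}L_q$. \qed

\section{Proof of Theorem \ref{T:lower}}

Step 1. We prove part (1) by the device of Bahadur and Savage (1956). Let $P_0$ be uniform on $\{-1,1\}^r$. Let $P_1$ be obtained from $P_0$ by replacing the first coordinate, with probability $\ell/n$, by $24\sqrt{Kn}$. Both laws have diagonal covariance matrices with entries at least $1/2$. Hence both have
$$
L_q\le C_{q,K}(r^{q/2}n^{1-q/2}+\ell)\le2C_{q,K}\,\ell .
$$
The laws of the two samples are within $\ell$ in total variation. The first coordinate of the mean is $0$ under $P_0$ and $24\ell\sqrt{K/n}$ under $P_1$.

Let $\Delta_0$ and $\Delta_1$ be the two values of $\Delta$. Then $P_0(\hat\theta_1>0)\le1/2+\Delta_0$. Under $P_1$, the event $\hat V_{11}\le K/n$ has probability at least $1/2$. Since $\Phi(x)-1/2\ge x/3$ on $[0,1]$,
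$$
P_1(\hat\theta_1>0)\ge\tfrac12+\tfrac12\big\{\Phi(24\ell)-\tfrac12\big\}-\Delta_1\ge\tfrac12+4\ell-\Delta_1 .
$$
These two probabilities differ by at most $\ell$. Thus $\Delta_0+\Delta_1\ge3\ell$, which proves part (1).

Step 2. We prove sufficiency in part (2). If $r\log r=o(n)$, then $r\log n=o(n)$, as one sees by separating the cases $r\le\sqrt n$ and $r>\sqrt n$. Apply Theorem \ref{T:main}(a) with $\zeta^2=16r$ and $\tau=(288r\log n/n)^{1/3}$.

Step 3. For necessity, pass to a subsequence on which $r\log r/n$ is bounded away from zero. Choose $r_0\le r$ such that $n/(2r_0\log r_0)\to\kappa\in(0,\infty)$. Padding a law in $\mathcal P_{r_0}$ with $r-r_0$ independent random signs gives a law in $\mathcal P_r$. We may therefore assume that $r=r_0$.

Let $H(b)=(1+b)\log(1+b)-b$. Since $H(b)<b^2/2$ for $b>0$, there are constants $b,\eta>0$ with
$$
\kappa H(b)<1-\eta,\qquad\kappa b^2/2>1+\eta .
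$$
Let $P_0$ give mass $1/(2r)$ to each coordinate vector $e_l$ and mass $1/2$ to the origin. For $1\le j\le r$, let $P_j$ be obtained from $P_0$ by moving mass $b/(2r)$ from the origin to $e_j$. For large $r$, each of these laws has
$$
\Sigma=\mathrm{diag}(\theta)-\theta\theta'\succeq\Big(1-\sum_l\theta_l\Big)\mathrm{diag}(\theta)\succeq I/(8r)
$$
and $\|Z_i-\theta\|^2\le2$. So they all belong to $\mathcal P_r$.

Suppose that statistics as in part (2) exist, and put $\sigma^2=(1+\eta)/(2rn)$. Reject $P_0$ if
$$
\max_l\hat V_{ll}>\sigma^2\qquad\text{or}\qquad\max_l\{\hat\theta_l-1/(2r)\}>\sigma\sqrt{2\log r}.
$$
Under $P_0$, the rejection probability is at most $r\Phi(-\sqrt{2\log r})+o(1)\to0$. By the choice of $b$, we have $b/(2r\sigma)-\sqrt{2\log r}\to\infty$. Hence under $P_j$ the rejection probability tends to one, uniformly in $j$.

Step 4. We show that no such test exists, using a truncated second moment as in Ingster (1997). Let $\Lambda_j$ be the likelihood ratio of the sample under $P_j$ relative to $P_0$. Under $P_j$, the variable $\log\Lambda_j$ has mean $nH(b)/(2r)+O(n/r^2)\sim\kappa H(b)\log r$ and variance $O(\log r)$. By Chebyshev's inequality, $\Lambda_j^\circ=\Lambda_j1\{\Lambda_j\le r^{1-\eta}\}$ satisfies $\Ep_{P_0}\Lambda_j^\circ\to1$. Moreover,
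$$
\Ep_{P_0}(\Lambda_j^\circ)^2\le r^{1-\eta},\qquad
\Ep_{P_0}\Lambda_j^\circ\Lambda_l^\circ\le\Big(1+\frac{b^2}{2r^2}\Big)^n\to1\quad\text{for }j\ne l .
$$
Thus $r^{-1}\sum_j\Lambda_j^\circ\to1$ in mean square under $P_0$, and so $r^{-1}\sum_j\Lambda_j\to1$ in mean. The average power of any test against $P_1,\dots,P_r$ therefore exceeds its size by $o(1)$. This contradicts Step 3. \qed

\section{Proofs of Theorem \ref{T:fixed} and Corollary \ref{C:IV}}

\subsection{Proof of Theorem \ref{T:fixed}}
We verify Condition CM on an event of high probability. That condition is invariant to a change of basis, so take $Q=I$. Then $\|f_i\|^2=nh_i$ and $\sum_ih_i=p$. Put $\Sigma=nV_{LS}$, so that $K^{-1}I\preceq\Sigma\preceq KI$. Let $\eta>0$ be a small constant that depends only on $\tau$ and $K$. Call an event \emph{likely} if the probability of its complement is at most $\delta$, for a suitable constant $C$.

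Step 1. Generate the ordering by sorting i.i.d.\ uniform variables $U_i$ on $[0,1]$. Let $A_i$ be one of the three families $1/n$, $f_if_i'/n$ and $\Omega_i\otimes f_if_i'/(Kn)$. Each family satisfies
$$
\sum_iA_i\preceq I,\qquad\max_i\|A_i\|\le\max_ih_i,\qquad\sum_i(\tr A_i)^{q/2}\le C\sum_ih_i^{q/2}.
$$
For the first family, this uses $\sum_ih_i\ge1$ and Jensen's inequality. Apply Lemma \ref{L:matrix} to $1\{U_i\ge t\}A_i$ for $t$ in a grid of mesh $\eta$. By monotonicity in $t$, it is likely that
$$
\sup_{0\le t\le1}\Big\|\sum_i1\{U_i\ge t\}A_i-(1-t)\sum_iA_i\Big\|\le2\eta
$$
for all three families.

Let $\Sigma_j$ be the average of $\Omega_i\otimes f_if_i'$ over $I_j$, and let $\tilde Q$ be the average of $f_if_i'$ over the first $n_0$ observations. All these sets have at least $\tau n$ elements. It is therefore likely that, for all $n_0<j\le n-n_0$,
\begin{equation}\label{gram}
\max\big\{\|\tilde Q-I\|,\ \|Q_j-I\|,\ \|\Sigma_j-\Sigma\|\big\}\le4K\eta/\tau\le1/2 .
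\end{equation}

Step 2. Put $b_i=(\tilde\Pi-\Pi)'f_i$. Given an ordering with $\tilde Q\succeq I/2$, we have $b_i=\sum_lc_{il}v_l$, where the weights are nonrandom and
$$
\sum_lc_{il}^2=f_i'\tilde Q^{-1}f_i/n_0\le2h_i/\tau .
$$
In case (a), Hoeffding's inequality gives $\Pr(\|b_i\|^2>\eta)\le C\exp\{-1/(C\max_lh_l)\}$. In case (b), the Marcinkiewicz--Zygmund inequality gives $\Ep\|b_i\|^q\le Ch_i^{q/2}$. By the union bound, it is likely that $\max_i\|b_i\|^2\le\eta$.

Step 3. Use the filtration generated by the indices and the outcomes, in the order visited. Let $\mathcal G_j$ be the event that (\ref{gram}) holds for this $j$ and that $\max_i\|b_i\|^2\le\eta$. This event is determined before step $j$. Given the past, $i_j$ is uniform on $I_j$, and the errors indexed by $I_j$ have their original laws. On $\mathcal G_j$,
$$
Z_j=\vect\tilde\Pi+(v_{i_j}-b_{i_j})\otimes Q_j^{-1}f_{i_j}.
$$
The average of $b_i\otimes Q_j^{-1}f_i$ over $I_j$ is $\vect(\tilde\Pi-\Pi)$. Hence $\Ep_{j-1}Z_j=\theta$ exactly. The conditional covariance matrix of $Z_j$ is
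$$
(I\otimes Q_j^{-1})\Sigma_j(I\otimes Q_j^{-1})+E_j,\qquad0\preceq E_j\preceq\eta\,I\otimes Q_j^{-1},
$$
where $E_j$ is the contribution of $b_{i_j}$. For small enough $\eta$, this matrix lies between $(1-\tau)\Sigma$ and $(1+\tau)\Sigma$.

Step 4. Outside $\mathcal G_j$, replace $Z_j$ by $\theta+\Sigma^{1/2}s_j$, where $s_j$ is an independent vector of $r$ random signs. The modified sequence satisfies Condition CM, and it is likely to equal the original one.

On $\mathcal G_j$, the vector $Z_j-\theta$ is the centered version of a vector of length at most $C(1+\|v_{i_j}\|)(nh_{i_j})^{1/2}$. Also $\|s_j\|^2=k\sum_ih_i$. In case (a), we may therefore take $\zeta^2=Cn\max_ih_i$. In case (b), the bound $|I_j|\ge\tau n$ and Jensen's inequality give
$$
\Ep\|z_j\|^q\le\frac Cn\sum_i(nh_i)^{q/2},\qquad\text{so that}\qquad L_q\le C\sum_ih_i^{q/2}.
$$
Apply Theorem \ref{T:main} to the modified sequence, which has length $n-2n_0\ge(1-3\tau)n\ge1/\tau$. The bounds on $\hat V$ follow because $(1-15\tau)(1-3\tau)\ge1-18\tau$. Returning to the original sequence changes $\Delta$ by at most twice the probability that the two sequences differ. \qed

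\subsection{Proof of Corollary \ref{C:IV}}
Part (1) follows from the definition (\ref{Delta}). For part (2), replace $\hat\theta$ by $\theta+\hat V^{1/2}\xi^*$. Given $\hat V$, the vectors $S_{\alpha_0}$ and $T_{\alpha_0}$ are then jointly normal and uncorrelated, and hence independent. By (\ref{restr}), $S_{\alpha_0}$ is $\Nor(0,W_{\alpha_0})$. The rejection probability given $(T_{\alpha_0},\hat V)$ is therefore at most $\gamma$. Now apply part (1). \qed

\end{document}
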